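# A Two-Cell Proof of the Theta-Series Bound for Nested-Lattice Wyner-Ziv Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nested-lattice Wyner-Ziv coding at high resolution, the distortion splits into a source-coding and a channel-coding component. For i.i.d. Gaussian correlation noise, Ling, Gao and Belfiore bounded the second component by the derivative of the theta series of the coarse lattice. This paper gives a simpler proof of their bound, with the same constant, for every full-rank lattice and every noise variance. The proof restricts one Gaussian integral, a Bhattacharyya coefficient, to two Voronoi cells. It needs no half-space relaxation, no reduction to one dimension and no tail estimate. Under the same assumptions, the method also gives a strictly smaller bound with only $2^n$ terms in dimension $n$.

**Index Terms.** Bhattacharyya coefficient, nested lattices, theta series, Voronoi cells, Wyner-Ziv coding.

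## I. Introduction

A sensor often has to compress a measurement for a receiver that already holds a noisy copy of it. The limits of this task were found by Wyner and Ziv [1]. In the quadratic Gaussian case, nested lattice codes approach them as the dimension grows [2]. In finite dimension, Liu et al. [3] expressed the high-resolution distortion as the sum of a quantization term $D_S$ and a term $D_C$ caused by decoding to a wrong coarse lattice point. The latter involves Gaussian integrals over Voronoi cells and is hard to evaluate.

The main theorem of Ling, Gao and Belfiore [4, Theorem 2] bounds $D_C$ by the derivative of the theta series, which yields a design criterion for the coarse lattice. Their proof, the only one we know of, has three steps:

1. Each Voronoi cell is enlarged to a half-space.
2. The noise is projected onto the normal of that half-space, which gives a value of the Gaussian tail function $Q$.
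3. The estimate $Q(x)\le\frac12e^{-x^2/2}$ is quoted. The usual Chernoff argument would lose the factor $\frac12$.

Chung et al. [5, Lemma 3.4] follow the same route, without the factor $\frac12$, to bound the probability of a decoding error.

The contribution of this paper has two parts. First, we replace the three steps by one inequality: a nonnegative function has at least as large an integral over the whole space as over two disjoint cells. The factor $\frac12$ appears because there are two cells. The earlier proof is already short, so the saving lies mainly in the ingredients. We use only the parallelogram law, the nearest-neighbor rule and the fact that a density integrates to one. Second, for the same Gaussian model, we show that the method gives a strictly smaller bound than the theorem. Improving the bound was left open in [4].

The underlying device is classical. Bounding the smaller of two likelihoods by their geometric mean is the Bhattacharyya bound of binary hypothesis testing; see Kailath [6] and Hellman and Raviv [7]. Grouping lattice vectors modulo twice the lattice goes back to Voronoi's description of the facets of a cell; see [8]. What we add is their application to $D_C$. Neither proof relies on a result from these works.

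## II. Preliminaries

Let $\mathbf X=\mathbf Y+\mathbf Z$ in $\mathbb R^n$, where the side information $\mathbf Y$ is independent of the noise $\mathbf Z$. The noise has density

$$
f(\mathbf z)=(2\pi\sigma^2)^{-n/2}\,e^{-\|\mathbf z\|^2/2\sigma^2},\qquad \sigma>0.
$$

### A. Lattices and Voronoi cells

All lattices have full rank. For a lattice $\Lambda\subset\mathbb R^n$, let $Q_\Lambda(\mathbf z)$ be a point $\mathbf l\in\Lambda$ nearest to $\mathbf z$. Ties have probability zero; for definiteness, we take $\mathbf z-\mathbf l$ lexicographically smallest. The Voronoi cell is $\mathcal V=\{\mathbf z:Q_\Lambda(\mathbf z)=\mathbf 0\}$. Its translates $\mathbf l+\mathcal V$, $\mathbf l\in\Lambda$, partition $\mathbb R^n$, and $Q_\Lambda=\mathbf l$ on $\mathbf l+\mathcal V$.

### B. Distortion of the nested scheme

The code uses a fine lattice $\Lambda_F$ and a coarse lattice $\Lambda_C\subset\Lambda_F$. From now on, $\mathcal V$ is the cell of $\Lambda_C$. Under the high-resolution assumption, the distortion per dimension is $D_S+D_C$ [3], where $D_S$ is the second moment per dimension of the fine cell and

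$$
D_C=\frac1n\,E\|Q_{\Lambda_C}(\mathbf Z)\|^2=\frac1n\sum_{\mathbf l\in\Lambda_C}\|\mathbf l\|^2\,p(\mathbf l),
\qquad p(\mathbf l)=\int_{\mathbf l+\mathcal V}f(\mathbf z)\,d\mathbf z. \tag{1}
$$

As in [4], we take (1) as the definition of $D_C$. The high-resolution assumption serves only to interpret it as a distortion and is not used in the proofs.

### C. Theta series

For $\tau>0$, the theta series of $\Lambda$ and its derivative are the convergent sums

$$
\Theta_\Lambda(\tau)=\sum_{\mathbf l\in\Lambda}e^{-\pi\tau\|\mathbf l\|^2},
\qquad
\Theta'_\Lambda(\tau)=-\pi\sum_{\mathbf l\in\Lambda}\|\mathbf l\|^2e^{-\pi\tau\|\mathbf l\|^2}. \tag{2}
$$

## III. Analysis of the Channel-Coding Component

### A. The Theta-Series Bound

The following is Theorem 2 of [4].

**Theorem 1 (Theta-Series Bound).** *For every full-rank lattice $\Lambda_C\subset\mathbb R^n$ and Gaussian noise of any variance $\sigma^2>0$ per coordinate,*

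$$
D_C\le-\frac1{2\pi n}\,\Theta'_{\Lambda_C}\!\left(\frac1{8\pi\sigma^2}\right). \tag{3}
$$

*Proof:* Fix $\mathbf l\in\Lambda_C\setminus\{\mathbf 0\}$. The parallelogram law $\|\mathbf z\|^2+\|\mathbf z-\mathbf l\|^2=2\|\mathbf z-\mathbf l/2\|^2+\|\mathbf l\|^2/2$ gives

$$
\sqrt{f(\mathbf z)f(\mathbf z-\mathbf l)}=e^{-\|\mathbf l\|^2/8\sigma^2}f(\mathbf z-\mathbf l/2). \tag{4}
$$

By the nearest-neighbor rule, the smaller factor under the root is $f(\mathbf z)$ on the cell $\mathbf l+\mathcal V$, and $f(\mathbf z-\mathbf l)$ on the disjoint cell $\mathcal V$. Integrating (4) over $\mathbb R^n$ and keeping only these two cells, we obtain

$$
e^{-\|\mathbf l\|^2/8\sigma^2}\;\ge\;\int_{\mathbf l+\mathcal V}f(\mathbf z)\,d\mathbf z+\int_{\mathcal V}f(\mathbf z-\mathbf l)\,d\mathbf z\;=\;p(\mathbf l)+p(-\mathbf l). \tag{5}
$$

Multiply by $\|\mathbf l\|^2$ and sum over $\mathbf l\ne\mathbf 0$. The left side becomes $-\frac1\pi\Theta'_{\Lambda_C}\big(\frac1{8\pi\sigma^2}\big)$ by (2), and the right side becomes $2nD_C$ by (1). ∎

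**Remark 1.** The half-space argument is not concealed in (5), since the Gaussian form matters only for evaluating one integral. Let $f$ be any density, and let $\hat Q$ be a measurable quantizer that commutes with lattice translations and maximizes $f(\mathbf z-\mathbf l)$ over $\mathbf l\in\Lambda_C$. The same two cells give

$$
E\|\hat Q(\mathbf Z)\|^2\le\frac12\sum_{\mathbf l\in\Lambda_C}\|\mathbf l\|^2\int_{\mathbb R^n}\sqrt{f(\mathbf z)f(\mathbf z-\mathbf l)}\,d\mathbf z.
$$

This covers, for instance, i.i.d. Laplacian noise with $\ell_1$ decoding, where the pairwise decision regions need not be half-spaces.

**Remark 2.** The other theorem of [4], its Theorem 1, is a high-resolution approximation of $D_C$ and is not needed above. Put $h(\mathbf z)=\|Q_{\Lambda_C}(\mathbf z)\|^2f(\mathbf z)$, and let $V_F$ be the volume of the fine cell. That theorem replaces $D_C=\frac1n\int h$ by the Riemann sum $\frac{V_F}{n}\sum_{\mathbf x\in\Lambda_F}h(\mathbf x)$, with the points $\mathbf x$ grouped by coarse cell. For fixed $\Lambda_C$ and $\sigma$, the sum tends to $D_C$ as the covering radius of $\Lambda_F$ tends to zero. This follows by dominated convergence, because $h$ is continuous almost everywhere and $h(\mathbf z)\le4\|\mathbf z\|^2f(\mathbf z)$.

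### B. A Bound with Finitely Many Terms

Inequality (5) makes $\mathbf l$ and $-\mathbf l$ share one unit of Gaussian mass. In fact, all the vectors congruent to $\mathbf l$ modulo $2\Lambda_C$ can share it. Write

$$
w(\mathbf l)=\|\mathbf l\|^2e^{-\|\mathbf l\|^2/8\sigma^2},
$$

so that the right side of (3) is $\frac1{2n}\sum_{\mathbf l\in\Lambda_C}w(\mathbf l)$.

**Theorem 2 (One Term per Coset).** *Under the assumptions of Theorem 1,*

$$
D_C\le\frac1n\sum_{c\in\Lambda_C/2\Lambda_C}\ \max_{\mathbf l\in c}w(\mathbf l). \tag{6}
$$

*The sum has $2^n$ terms, and the bound is strictly smaller than (3).*

*Proof:* On $\mathbf l+\mathcal V$, the left side of (4) is at least $f(\mathbf z)$. Integrating over this cell gives

$$
\|\mathbf l\|^2p(\mathbf l)\le w(\mathbf l)\,P(\mathbf Z\in\mathbf l/2+\mathcal V). \tag{7}
$$

As $\mathbf l$ runs over a coset $c$, the point $\mathbf l/2$ runs over a translate of $\Lambda_C$. The cells $\mathbf l/2+\mathcal V$ therefore partition $\mathbb R^n$, and their probabilities sum to one. Hence $\sum_{\mathbf l\in c}\|\mathbf l\|^2p(\mathbf l)\le\max_{\mathbf l\in c}w(\mathbf l)$, where the maximum exists because $w$ vanishes at infinity. Summing over the $2^n$ cosets proves (6).

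A maximizer $\mathbf l$ in $c$ is nonzero, and $-\mathbf l=\mathbf l-2\mathbf l$ is a second maximizer in $c$. The coset also contains other nonzero points, so $\max_{\mathbf l\in c}w(\mathbf l)<\frac12\sum_{\mathbf l\in c}w(\mathbf l)$. Summing over $c$ proves the last assertion. ∎

The function $te^{-t/8\sigma^2}$ decreases for $t\ge8\sigma^2$. Thus, if the squared minimum distance of $\Lambda_C$ is at least $8\sigma^2$, each maximum in (6) is attained at a shortest nonzero vector of the coset.

**Example 1.** Let $\Lambda_C=aE_8$ with $a^2\ge4\sigma^2$, and put $q=e^{-a^2/8\sigma^2}$. The lattice $E_8$ has $240$, $2160$ and $6720$ vectors of squared norm $2$, $4$ and $6$, respectively. Among the cosets of $2E_8$, the least nonzero squared norm is $2$ for $120$ cosets, $4$ for $135$ cosets, and $8$ for the zero coset [9]. Table I shows the resulting bounds. Their leading terms agree, so the gain fades as $\sigma\to0$.

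**Table I.** Upper bounds on $D_C/a^2$ for $\Lambda_C=aE_8$, $a^2\ge 4\sigma^2$.

| | Bound |
|---|---|
| Theorem 1 | $30q^2+540q^4+2520q^6+\cdots$ |
| Theorem 2 | $30q^2+\frac{135}{2}q^4+q^8$ |

## IV. Conclusions

For Gaussian correlation noise, we have derived the theta-series bound of [4], with its original constant, by restricting a Bhattacharyya integral to two Voronoi cells. The same identity, combined with a tiling of the space, reduces the bound to one term for each coset of $2\Lambda_C$.

Two questions remain. The proof in [4] passes through a sum of $Q$-function values that is smaller than (3). We do not claim that (6) improves on that intermediate sum, and it would be useful to combine the two refinements. It would also be of interest to know which lattices of a given volume minimize (6).
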